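\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bt}{\boldsymbol{\tau}}
\newcommand{\eps}{\varepsilon}

\title{Aggregation of Quantile Preferences on Diversifiable Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Pareto principle prevents a committee of quantile maximizers from compromising on one quantile level when all acts are compared, but permits it when all acts have a common shape. We study domains closed under adding cash, rescaling, and summing independent risks. If such a domain contains one non-normal risk with finite moments of all orders, then a Paretian representative level must be some member's own level. The only possible exception is the median, when two members have complementary levels. Suppose the risk also has a nonzero odd central moment. Then the exception disappears, every Paretian spectrum with constant (possibly zero) density near each endpoint is supported on the members' levels, and members with distinct levels can have arbitrary strict rankings of portfolios. No finite number of moments suffices for the dictatorship result. For nonconstant integrable risks that are bounded below, and for integrable Student risks, the conclusions about representative levels and rankings still hold for almost all levels.
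\end{abstract}

\section{Introduction}

An investment board often has to condense its members' views into one mandate. Suppose that one trustee judges a portfolio by its fifth percentile, another by its tenth, and a third by its median. The board would like to name an intermediate percentile and ask its manager to maximize it. At the very least, that mandate should never reject a change that all three trustees welcome.

\citet{Nguyen2026} shows that whether this is possible depends on the domain. If all bounded acts are compared, a Paretian average of quantiles can use only the levels $\tau_1,\dots,\tau_n$ of the members, so a representative level is dictatorial. If returns are elliptical, every level between the lowest and the highest is Paretian. The first result uses freely designed quantile curves, which a portfolio manager cannot produce. The second uses the fact that all portfolios have exactly the same shape. Nguyen asks when a representative quantile survives without the common shape, and what happens when members can misreport their levels.

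We address both questions on domains that allow the most basic portfolio operations: holding cash, scaling a position, and combining independent risks. The smallest such domain containing a risk $X$ consists of cash plus long positions in independent copies of $X$. It involves no options, short sales, or dependence among assets.

Our main result is that this small domain already forces dictatorship. Let $X$ be any non-normal risk with finite moments of all orders. Then a Paretian representative level belongs to a member, except possibly for the median when two members have levels $\tau$ and $1-\tau$. If some odd central moment of $X$ is nonzero, there is no exception, and the support restriction holds for all spectra with constant density near each endpoint. These include all compactly supported spectra, the mean, and tail averages. Thus, under the moment condition, compromise at a level other than the median characterizes the normal distribution.

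The reason is that the quantiles of these portfolios can be moved independently of one another, subject at most to the relations that symmetry would impose. The same fact yields arbitrary preference profiles, and menus of portfolios on which every onto strategy-proof rule is dictatorial. We also extend the result on representative levels to factor markets and examine heavy tails. For each finite $p$ there is a non-normal risk with $p$ moments on which a four-member committee can compromise. However, for integrable risks outside an explicit family, compromise fails for almost all levels.

Section~\ref{sec:model} sets out the model and shows which comparisons portfolios can generate. Section~\ref{sec:agg} contains the results on Pareto aggregation and voting. Section~\ref{sec:ext} treats factor markets and heavy tails, and Section~\ref{sec:conc} concludes. The Appendix contains the proofs.

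\subsection{Related literature}

Quantile maximization goes back to \citet{Manski1988} and was axiomatized by \citet{Chambers2009} and \citet{Rostek2010}; \citet{deCastro2022} apply it to portfolio choice. The closest work is \citet{Nguyen2026}, whose framework we use. His Theorem~2 is the support theorem on all bounded acts, and his Theorem~4 and Proposition~2 give compromise on benchmark-affine and elliptical domains. Our question is analogous to that of \citet{Chamberlain1983}, who asks which return distributions justify mean--variance analysis.

A second literature asks whether the classical impossibility theorems persist on economic domains \citep{Kalai1979}. Single-peaked and single-crossing preferences are the standard escapes \citep{Moulin1980,GansSmart1996}. Quantile preferences form a one-parameter family, and on normal portfolios they are single-crossing. We show that one non-normal risk with all moments destroys this structure. \citet{Caragiannis2025} study strategy-proofness for quantile agents in a different model, where levels are given and rankings of outcomes are reported.

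The methods come from characterizations of the normal law. \citet{Polya1923}, \citet{Marcinkiewicz1939}, and Linnik \citep[see][]{KLR1973} deduce normality when two weighted sums have the same distribution. The Pareto principle supplies much less information, since for a representative level it is an implication between finitely many quantile inequalities. Our perturbations are of the kind introduced by \citet{CornishFisher1938}. The link between cumulants and power sums of weights is used by Marcinkiewicz and by \citet{Chen2019}. We also need a gap version of Marcinkiewicz's theorem. Results of that kind go back to \citet{Fryntov1988}; we claim no novelty for our version, and prove it in the form needed. The exceptional laws in Section~\ref{sec:heavy} are of the type that arises in Linnik's work. Finally, \citet{Yu2016} settles a conjecture of Diaconis and Perlman on crossings of gamma portfolios whose weights are ordered by majorization. We impose no such order.

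\section{Portfolio model}\label{sec:model}

\subsection{Quantile preferences and spectra}

An act is an integrable real random variable. Only laws matter, so we take independent copies whenever we need them. For $u\in(0,1)$, let $Q_u[A]$ be the lower $u$-quantile of $A$. Individual $i$ has a level $\tau_i\in(0,1)$ and ranks acts by $Q_{\tau_i}$. Write $\bt=(\tau_1,\dots,\tau_n)$ and $T=\{\tau_1,\dots,\tau_n\}$. The standard normal distribution function and density are $\Phi$ and $\phi$.

\begin{definition}
A finite signed Borel measure $\nu$ on $(0,1)$ is \textbf{admissible} if, for some $\delta>0$, it has a constant density on $(0,\delta)$ and a constant density on $(1-\delta,1)$. The two constants may differ and may be zero. It is \textbf{symmetric} if it is invariant under $u\mapsto1-u$, and \textbf{balanced} if it is symmetric and has total mass zero.
\end{definition}

For admissible $\nu$, put
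\[
W_\nu(A)=\int_0^1Q_u[A]\,d\nu(u).
\]
A social spectrum is a probability measure $\mu$ on $(0,1)$. The case $\mu=\delta_{\tau_0}$ is a representative quantile. Admissibility places no restriction on a spectrum away from the endpoints.

\subsection{Diversifiable domains}

\begin{definition}
A law-invariant set of acts $\D$ is \textbf{diversifiable} if $c+bA\in\D$ whenever $A\in\D$, $c\in\R$, and $b\ge0$, and if $A+B\in\D$ whenever $A,B\in\D$ are independent.
\end{definition}

Up to equality in law, the smallest diversifiable domain containing $X$ is
\[
\M(X)=\Bigl\{c+\sum_{j=1}^Nw_jX_j:\ N\ge1,\ c\in\R,\ w_j\ge0\Bigr\},
\]
where the $X_j$ are independent copies of $X$. We call its elements portfolios.

Constants count as normal. An act \emph{has all moments} if $\E|X|^k<\infty$ for every $k$. It is \emph{skewed} if it has all moments and some odd central moment is nonzero. It is \emph{symmetric} if $X-\E X$ and $\E X-X$ have the same law. An act whose law is determined by its moments, and in particular a bounded act, is either skewed or symmetric. Lognormal acts are skewed.

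\subsection{Attainable comparisons}

Fix an act $X$ and admissible measures $\nu_1,\dots,\nu_n$, and let $\mathbf W=(W_{\nu_1},\dots,W_{\nu_n})$.

\begin{definition}
A linear subspace $H\subseteq\R^n$ is \textbf{attainable} if, for every finite list $v^1,\dots,v^m\in H$ and every $\eta>0$, there are $A_0,\dots,A_m\in\M(X)$ such that
\[
\|\mathbf W(A_a)-\mathbf W(A_0)-v^a\|<\eta,\qquad a=1,\dots,m.
\]
\end{definition}

If $X$ is normal, attainable subspaces have dimension at most two. If $X$ is symmetric and its support is an interval, then $W_\nu$ vanishes on $\M(X)$ for every balanced admissible $\nu$, which is a second restriction. For risks with all moments there are no others.

\begin{theorem}[Attainable comparisons]\label{thm:rich}
Let $X$ be non-normal with all moments, and let $\nu_1,\dots,\nu_n$ be admissible.
\begin{enumerate}[label=(\roman*)]
\item The orthogonal complement of $\{c\in\R^n:\sum_ic_i\nu_i\text{ is balanced}\}$ is attainable.
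\item Suppose that $X$ is skewed, and that there is no $c\ne0$ for which $\sum_ic_i\nu_i$ is balanced and has a continuous density. Then $\R^n$ is attainable.
\end{enumerate}
\end{theorem}

To see the idea, start from a large and nearly normal portfolio. For $k\ge2$, its $k$th cumulant is $\kappa_k(X)\sum_jw_j^k$, and finitely many power sums can be adjusted separately. Adjusting the $k$th one bends the quantile curve along the Hermite polynomial of degree $k-1$ in $\Phi^{-1}(u)$. With a normal risk, only degrees zero and one are available. If $\kappa_3(X)\ne0$, one can also produce a parabola that is positive at two given levels and negative at a level between them.

Two difficulties arise in general. Many cumulants of $X$ may vanish, so we must show that the remaining even cumulants detect every measure that is not symmetric. In addition, skewness guarantees only one nonzero odd cumulant, while a committee can satisfy many symmetry relations. We remove these relations through the interaction of that one odd cumulant with infinitely many even ones.

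\section{Aggregation results}\label{sec:agg}

Following \citet{Nguyen2026}, $W_\mu$ satisfies \emph{weak Pareto} at $\bt$ on $\D$ if, for all $A,B\in\D$,
\[
Q_{\tau_i}[A]\ge Q_{\tau_i}[B]\quad\forall i\qquad\Longrightarrow\qquad W_\mu(A)\ge W_\mu(B).
\]

\subsection{Pareto support under diversification}

\begin{theorem}[Pareto support on diversifiable domains]\label{thm:pareto}
Let $\D$ be diversifiable and let $\mu$ be an admissible social spectrum.
\begin{enumerate}[label=(\roman*)]
\item If $\D$ contains a skewed act, then $W_\mu$ satisfies weak Pareto at $\bt$ on $\D$ if and only if $\mu(T)=1$.
\item If $\D$ contains a non-normal act with all moments, then weak Pareto implies that $\mu-\lambda$ is symmetric for some probability measure $\lambda$ on $T$. If every act in $\D$ is symmetric and has a continuous quantile function, this condition is also sufficient, and it gives $W_\mu=W_\lambda$ on $\D$.
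\item If $\D$ is the set of normal acts, then weak Pareto holds if and only if
\[
\Phi^{-1}(\min T)\le\int\Phi^{-1}\,d\mu\le\Phi^{-1}(\max T).
\]
\end{enumerate}
\end{theorem}

Part (iii) is the benchmark-affine criterion of \citet{Nguyen2026} and is included for comparison. Part (i) obtains the weak-Pareto conclusion of his support theorem, for admissible spectra, from a single risk. Independent bets on one biased coin are enough. In part (ii), the extra freedom on a symmetric domain consists only of different ways to write a weighted average of the members' own evaluations.

\subsection{Consequences for representative quantiles}

\begin{corollary}\label{cor:dict}
Let $\D$ be diversifiable and contain a non-normal act with all moments.
\begin{enumerate}[label=(\roman*)]
\item If $Q_{\tau_0}$ satisfies weak Pareto at $\bt$ on $\D$, then either $\tau_0\in T$, or $\tau_0=1/2$ and $T$ contains a pair $\{\tau,1-\tau\}$. If $\D$ contains a skewed act, then $\tau_0\in T$.
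\item If $\mu$ is an admissible social spectrum concentrated on $(0,1/2)$, then $W_\mu$ satisfies weak Pareto at $\bt$ on $\D$ if and only if $\mu(T)=1$.
\end{enumerate}
\end{corollary}

Hence, among diversifiable domains whose acts have all moments and are not all constant, only the normal domain allows some committee to adopt an unrepresented level other than $1/2$.

For example, under normal returns the equally weighted committee $(0.05,0.10,0.50)$ has a representative level of about $0.165$ \citep{Nguyen2026}. That level violates weak Pareto on $\M(X)$ for every non-normal $X$ with all moments, and so does every other level outside the committee. Indeed, for these four levels Theorem~\ref{thm:rich} gives pairs of portfolios for which each member gains an arbitrarily small amount while the representative quantile falls by at least one. The portfolios may contain many assets, and these differences may be small relative to their standard deviations.

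\subsection{Voting and strategic reporting}

A committee might vote instead of maximizing a spectrum. Given a finite menu of acts and a set $\Theta$ of possible levels, a \emph{rule} maps reports in $\Theta^n$ to the menu. It is \emph{strategy-proof} if no member ever gains by misreporting her level. It is \emph{dictatorial} if it always selects a best act of one fixed member.

For normal acts, evaluations are affine in $\Phi^{-1}(\tau)$, so preferences are single-crossing. With $n$ odd, the usual argument then shows that selecting a best act for the median report is strategy-proof. Other risks behave very differently.

\begin{theorem}[Unrestricted preference profiles]\label{thm:vote}
Let $X$ be non-normal with all moments.
\begin{enumerate}[label=(\roman*)]
\item Let $\tau_1,\dots,\tau_n$ be distinct. Suppose that $X$ is skewed, or that at most two levels $\tau\in T$ satisfy $1-\tau\in T$. For any strict rankings $\succ_1,\dots,\succ_n$ of $\{1,\dots,m\}$, there are $A_1,\dots,A_m\in\M(X)$ such that
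\[
Q_{\tau_i}[A_a]>Q_{\tau_i}[A_b]\iff a\succ_ib\qquad\text{for all }i,a,b.
\]
\item For every $m\ge3$ and every nondegenerate interval $\Theta\subseteq(0,1)$, there is a menu of $m$ portfolios in $\M(X)$ on which every onto strategy-proof rule is dictatorial.
\end{enumerate}
\end{theorem}

In particular, any three members with distinct levels below $1/2$ have a majority cycle over three portfolios, however close their levels are.

\section{Factor Markets and Heavy Tails}\label{sec:ext}

\subsection{Factor markets}

The result on representative levels does not require traded assets to be independent or identically distributed. Consider integrable returns
\[
R_j=a_j+\beta_j'\xi+e_j,\qquad j=1,2,\dots,
\]
where $\xi$ is a finite vector of common factors, the loadings $\beta_j$ are bounded, and the residuals $e_j$ are mutually independent. The domain consists of cash plus finite linear combinations of the $R_j$, with short sales allowed.

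\begin{proposition}\label{prop:factor}
Suppose that some subsequence of $(e_j)$ converges in distribution to a non-normal law with all moments. If $Q_{\tau_0}$ satisfies weak Pareto at $\bt$ on this domain, then either $\tau_0\in T$, or $\tau_0=1/2$ and $T$ contains a pair $\{\tau,1-\tau\}$.
\end{proposition}

\subsection{Heavy tails}\label{sec:heavy}

Symmetric stable risks generate portfolios with a common shape, so some moment condition is needed. One might expect finite variance to be enough, as it is in P\'olya's theorem. In fact no finite number of moments is enough.

\begin{proposition}[Compromise without normality]\label{prop:sharp}
For every $p<\infty$ there are a symmetric non-normal act $X$ with $\E|X|^p<\infty$, a four-member profile $\bt$, and an open interval of levels $\tau_0$ such that each $Q_{\tau_0}$ satisfies weak Pareto at $\bt$ on $\M(X)$.
\end{proposition}

These examples belong to a special family. Say that $X$ is of \emph{finite type} if its characteristic function has the form
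\begin{equation}\label{eq:type}
\E e^{itX}=\exp\Bigl(\sum_{j=1}^dP_j(\log t)\,t^{\gamma_j}\Bigr),\qquad t>0,
\end{equation}
with complex polynomials $P_j$ and complex exponents $\gamma_j$. The laws in $\M(X)$ then depend on finitely many parameters. Normal and stable laws are of finite type. Outside this family, a finite mean suffices for almost all levels.

\begin{theorem}[Heavy-tailed risks]\label{thm:heavy}
Let $X$ be integrable and not of finite type. For each $n$, there is an open set of full Lebesgue measure in $(0,1)^n$ such that $\R^n$ is attainable for $(\delta_{\tau_1},\dots,\delta_{\tau_n})$ whenever $\bt$ lies in this set. Consequently:
\begin{enumerate}[label=(\roman*)]
\item for almost every $(\tau_0,\bt)$, the rule $Q_{\tau_0}$ violates weak Pareto at $\bt$ on $\M(X)$;
\item for almost every $\bt$, every profile of strict rankings arises as in Theorem~\ref{thm:vote}(i).
\end{enumerate}
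The hypothesis holds for every nonconstant integrable $X$ that is bounded below, and for Student's $t$ with more than one degree of freedom.
\end{theorem}

The theorem therefore covers every risky limited-liability asset with a finite mean.

\section{Conclusion and further research}\label{sec:conc}

When independent risks with all moments can be combined, a Paretian compromise level other than the median requires normality. One skewed risk is enough to confine every admissible Paretian spectrum to the members' levels and to generate arbitrary strict preference profiles. On such a domain, a committee that uses an admissible spectrum and wants to respect unanimity has to average its members' quantiles.

Several questions remain open. We have not treated spectra with arbitrary behavior at the endpoints, and we give no bound on the number of assets needed for a violation. Theorem~\ref{thm:pareto}(ii) gives only a necessary condition for symmetric risks with gaps in their support, and for asymmetric risks whose odd central moments all vanish. Finally, we do not know which exceptional levels can occur in Theorem~\ref{thm:heavy}.

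\appendix
\section{Appendix}

We use four classical results from probability and analysis.
\begin{itemize}
\item \emph{Marcinkiewicz's theorem.} A law whose characteristic function is the exponential of a polynomial is normal \citep{Marcinkiewicz1939}.
\item \emph{Cram\'er's theorem.} If a sum of two independent random variables is normal, then both are normal \citep{LinnikOstrovskii1977}.
\item \emph{Fabry's gap theorem.} If a power series has a finite positive radius of convergence and the indices of its nonzero coefficients have density zero, then it has no analytic continuation across any point of its circle of convergence \citep{Remmert1998}.
\item \emph{M\"untz's formula.} For distinct nonnegative integers $\ell,\ell_1,\dots,\ell_p$, the distance in $L^2[0,1]$ from $t^\ell$ to the span of the $t^{\ell_j}$ equals $(2\ell+1)^{-1/2}\prod_j|\ell_j-\ell|/(\ell_j+\ell+1)$ \citep{BorweinErdelyi1995}.
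\end{itemize}
A \emph{generalized function} means a Schwartz distribution.

\subsection{Proof of Theorem~\ref{thm:rich}}

Normalize $\E X=0$ and $\E X^2=1$, which does not change $\M(X)$. Let $\kappa_k$ be the cumulants of $X$, and let $K=\{k\ge2:\kappa_k\ne0\}$. Throughout, $G$ is standard normal and independent of all other variables.

A \emph{smoothed portfolio} is an act $bG+Y$ with $b>0$ and $Y\in\M(X)$. It has a smooth positive density. By the central limit theorem, it is the limit in distribution of portfolios with bounded second moments. Their quantile functions converge locally uniformly on $(0,1)$ and in $L^1$, so $W_\nu$ converges for every admissible $\nu$. It is therefore enough to attain comparisons with smoothed portfolios, and we shall do so.

Let $S=G+Y$ with $Y\in\M(X)$, and let $F$ be its distribution function. For admissible $\nu$ and $k\ge1$, define
\[
\Lambda_k^F(\nu)=\int_0^1\frac{F^{(k)}(Q_u[S])}{F'(Q_u[S])}\,d\nu(u).
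\]
The integral converges because $F^{(k)}$ is integrable on $\R$. Note that $\Lambda_1^F(\nu)$ is the total mass of $\nu$.

\begin{lemma}\label{lem:tangent}
The span of the vectors $\bigl(\Lambda_k^F(\nu_i)\bigr)_{i=1}^n$, $k\in K\cup\{1\}$, is attainable with smoothed portfolios.
\end{lemma}

\begin{proof}
Choose $N\ge2$ so that the vectors with $k<N$ generate the span. Let $p_k(b)=\sum_{j=1}^Nb_j^k$. By the Vandermonde determinant, $(p_1,\dots,p_N)$ is a local diffeomorphism at $b^0=(1,2,\dots,N)$. Fix $y\in\R^N$ with $y_N=0$. For small $\eps>0$ there is thus a positive vector $b$, tending to $b^0$ as $\eps\to0$, with
\[
p_k(b)=p_k(b^0)+\eps^{N-k}y_k,\qquad k=1,\dots,N.
\]
Using copies of $X$ independent of $S$, set $D_y=\eps^Ny_1+\eps\sum_jb_jX_j$. For $y=0$ we take $b=b^0$.

Put $\tilde\kappa_1=1$ and $\tilde\kappa_k=\kappa_k$ for $k\ge2$. For $k\le N$, the $k$th cumulants of $D_y$ and $D_0$ are $O(\eps)$ and differ by exactly $\eps^N\tilde\kappa_ky_k$. The $k$th moment is the $k$th cumulant plus a polynomial in lower cumulants with no constant or linear terms. Hence
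\[
\E D_y^k-\E D_0^k=\eps^N\tilde\kappa_ky_k+O(\eps^{N+1}),\qquad k\le N.
\]
Also $\E|D_y|^{N+1}=O(\eps^{N+1})$. Let $d_k=(-1)^{k-1}\tilde\kappa_ky_k/k!$. If $g$ is smooth and its derivatives of positive order are bounded, Taylor's formula gives, uniformly in $x$,
\begin{equation}\label{eq:taylor}
\E g(x-D_y)-\E g(x-D_0)=-\eps^N\sum_{k<N}d_kg^{(k)}(x)+O(\eps^{N+1}).
\end{equation}

We claim that, for every admissible $\nu$,
\begin{equation}\label{eq:limit}
\eps^{-N}\bigl(W_\nu(S+D_y)-W_\nu(S+D_0)\bigr)\longrightarrow\sum_{k<N}d_k\Lambda_k^F(\nu).
\end{equation}
By linearity there are three cases.

First, let $\nu$ have compact support in $(0,1)$. With $g=F$, the left side of \eqref{eq:taylor} is the difference of the distribution functions of $S+D_y$ and $S+D_0$. Both densities converge uniformly to $F'>0$, and both quantile functions converge locally uniformly to that of $S$. The mean value theorem gives
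\[
\eps^{-N}\bigl(Q_u[S+D_y]-Q_u[S+D_0]\bigr)\longrightarrow\sum_{k<N}d_k\frac{F^{(k)}(Q_u[S])}{F'(Q_u[S])}
\]
locally uniformly in $u$, and \eqref{eq:limit} follows.

Second, let $\nu$ be Lebesgue measure on $(0,\tau)$ with $\tau<1$. Then $W_\nu(A)=\max_x\{\tau x-\E(x-A)_+\}$, with the maximum at $x=Q_\tau[A]$. The difference of two maxima lies between the differences of the objectives at the two maximizers, and here both maximizers tend to $Q_\tau[S]$. Apply \eqref{eq:taylor} with $g(x)=\E(x-S)_+$, so that $g'=F$. The limit is $\sum_kd_kF^{(k-1)}(Q_\tau[S])$, which equals the right side of \eqref{eq:limit}.

Third, if $\nu$ is Lebesgue measure on $(0,1)$, both sides of \eqref{eq:limit} equal $y_1$.

The numbers $d_k$ with $k\in K\cup\{1\}$ and $k<N$ can be chosen freely. The acts $\eps^{-N}(S+D_y)$ are smoothed portfolios, and the reference act $\eps^{-N}(S+D_0)$ is the same for all $y$. Applying \eqref{eq:limit} to finitely many vectors $y$ proves the lemma.
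\end{proof}

The next lemma shows that many even cumulants are available.

\begin{lemma}\label{lem:gap}
If $X$ is non-normal with all moments, then $\sum_{k\in K,\ k\text{ even}}1/k=\infty$.
\end{lemma}

\begin{proof}
Replace $X$ by the difference of two independent copies. This doubles the even cumulants and removes the odd ones, and by Cram\'er's theorem the result is non-normal. So assume that $X$ is symmetric and, for a contradiction, that $\sum_{k\in K}1/k<\infty$. In particular, $K$ has density zero. Let $\chi$ be the characteristic function of $X$, let $\psi=\log\chi$ near zero, and let $\sum_{k\in K}c_kt^k$ be the Taylor series of $\psi$.

\emph{Step 1: coefficient bounds.} Let $P(t)=\sum_{j\in I}a_jt^{j-m}$, where $I$ is a finite set of integers $j\ge m$. Let $k\in I$ and $\ell=k-m\ge1$. Since $\sqrt{2\ell+1}\le e^\ell$ and $(j-m)+\ell+1\le|j-k|+3\ell$, M\"untz's formula gives, for $r>0$,
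\begin{equation}\label{eq:muntz}
|a_k|r^\ell\le e^\ell\,\Pi\,\max_{[0,r]}|P|,\qquad\Pi=\prod_{j\in I\setminus\{k\}}\Bigl(1+\frac{3\ell}{|j-k|}\Bigr).
\end{equation}
A product of $p$ such factors is at most $\prod_{i=1}^p(1+3\ell/i)^2=\binom{3\ell+p}{p}^2$. There is an absolute constant $\theta>0$ such that this is at most $e^{\ell/2}$ when $p\le\theta\ell$. Therefore $\Pi\le e^\ell$ in each of the following cases:
\begin{enumerate}[label=(\alph*)]
\item $|I|\le\theta\ell$;
\item $I\subseteq K$, $\ell\ge k/200$, and $k$ exceeds a constant depending only on $K$.
\end{enumerate}
In case (b), there are $o(k)$ indices $j\le2k$, and the remaining indices contribute at most $\exp(6\ell\sum_{j\in K,\,j>2k}1/j)\le e^{\ell/2}$.

\emph{Step 2: $X$ has an exponential moment.} For even $N$, define $h=h_N>0$ by
\begin{equation}\label{eq:h}
\sum_{j=1}^N\frac{\E(hX)^j}{j!}=\frac1{20}.
\end{equation}
The sequence $h_N$ decreases. If its limit $h_\infty$ is positive, then $\E\cosh(h_\infty X)<\infty$, as desired. Suppose instead that $h_N\to0$.

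For odd $j\ge3$, we have $|x|^j/j!\le x^{j-1}/(j-1)!+x^{j+1}/(j+1)!$. For large $N$ it follows that $\sum_{j=1}^N\E|hX|^j/j!\le1/4$, and also $\chi(ht)\ge1/2$ on $[0,1]$. For each $t\in[0,1]$, the Taylor coefficients of $s\mapsto\chi(h(t+s))/\chi(ht)$ of orders $1,\dots,N$ then have absolute sum at most $1/2$. Expanding the logarithm shows that $\omega(t)=\psi(ht)$ satisfies
\begin{equation}\label{eq:der}
|\omega^{(j)}(t)|\le j!,\qquad1\le j\le N,\quad0\le t\le1.
\end{equation}
Write $b_k=c_kh^k$ for the Taylor coefficients of $\omega$ at zero.

Fix a large integer $L$. The quantity $N/L-|K\cap[1,N]|$ tends to infinity. Hence there are arbitrarily large even $N$ at which it is at least as large as at every smaller nonnegative even integer. For such $N$,
\begin{equation}\label{eq:record}
|K\cap[N-d,N]|\le(d+2)/L,\qquad d=0,1,\dots,N-1.
\end{equation}
Take $k\in K$ with $L\le k\le N$, and set
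\[
d=\min\{k,N-k\},\qquad\ell=\lceil d/200\rceil,\qquad m=k-\ell,\qquad r=\frac{N-m}{eN}.
\]
By \eqref{eq:record}, $d\ge L-2$. For large $L$ we thus have $\ell\le d/150$ and $m\ge1$. The polynomial
\[
P(t)=\sum_{j\in K,\ m\le j<N}b_j\binom jmt^{j-m}
\]
is a Taylor polynomial of $\omega^{(m)}/m!$. By \eqref{eq:der}, on $[0,r]$ we have $|P|\le1+\binom Nmr^{N-m}\le2$. Moreover,
\[
\binom kmr^\ell\ge\Bigl(\frac{k(N-k)}{eN\ell}\Bigr)^\ell\ge\Bigl(\frac d{2e\ell}\Bigr)^\ell\ge(75/e)^\ell\ge e^{3\ell}.
\]
If $k\le N/2$, case (b) applies. If $k>N/2$, then by \eqref{eq:record} the polynomial has at most $(d+\ell+2)/L\le203\ell/L$ terms, so case (a) applies for large $L$. In both cases \eqref{eq:muntz} gives $|b_k|\le2e^{-\ell}\le2e^{-d/200}$. Therefore
\[
\sum_{k\le N}|b_k|\le\sum_{k<L}|c_k|h_N^k+4\sum_{d\ge L-2}e^{-d/200}.
\]
Choosing first $L$ and then $N$ large makes this less than $\log(21/20)$. But the moment--cumulant identity bounds the left side of \eqref{eq:h} by $\exp(\sum_{k\le N}|b_k|)-1$. This is a contradiction.

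\emph{Step 3: $\psi$ is a polynomial.} By Step 2, $\psi$ is analytic at zero. Suppose that its radius of convergence $R$ is finite. The Taylor series of $\chi=e^\psi$ converges for $|t|<R$, so $\E\cosh(yX)<\infty$ for $|y|<R$, and $\chi$ is analytic on the strip $|\operatorname{Im}t|<R$. This strip contains a point of the circle $|t|=R$ at which $\chi\ne0$. A local logarithm of $\chi$ continues $\psi$ across that point, contrary to Fabry's theorem. Hence $\psi$ is entire.

Let $M(r)=\sum_k|c_k|r^k$. Apply \eqref{eq:muntz} with $m=0$ to the partial sums of $\psi$, using (b) for large $k$ and the convergence of the full product for the remaining $k$. We get $|c_k|r^k\le C_1e^{2k}\max_{[0,r]}|\psi|$ for all $k\in K$ and $r>0$. Thus
\[
M(e^{-3}r)\le C_2\max_{[0,r]}|\psi|.
\]
Since $|\chi(t)|\le\chi(i\operatorname{Im}t)$, the harmonic function $M(e^{-4}r)-\operatorname{Re}\psi$ is nonnegative on $|\operatorname{Im}t|<e^{-4}r$. Its value at zero is $M(e^{-4}r)$, and $\psi$ is real and nonpositive on the real axis. Harnack's inequality gives $\max_{[0,r]}|\psi|\le C_3M(e^{-4}r)$, where $C_3$ is independent of $r$ by scaling. Hence $M(er)\le C_2C_3M(r)$ for all $r$. So $M$ has polynomial growth and $\psi$ is a polynomial. By Marcinkiewicz's theorem $X$ is normal, a contradiction.
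\end{proof}

\begin{lemma}\label{lem:hermite}
Let $J$ be a set of even nonnegative integers with $\sum_{j\in J}1/(j+1)=\infty$. If a compactly supported generalized function $\Psi$ satisfies $\langle\Psi,\phi^{(j)}\rangle=0$ for all $j\in J$, then $\Psi$ is odd.
\end{lemma}

\begin{proof}
For $\zeta\in\mathbb C$, let $g_\zeta$ solve
\[
g''+xg'+(\zeta+1)g=0,\qquad g(0)=1,\quad g'(0)=0.
\]
It is entire in $\zeta$. Apply Gronwall's inequality to the vector $(g_\zeta,\,g_\zeta'/\sqrt{1+|\zeta|})$, and then differentiate the equation. This bounds each $x$-derivative of $g_\zeta$ by $Ce^{C\sqrt{|\zeta|}}$ on compact intervals. Hence $\zeta\mapsto\langle\Psi,g_\zeta\rangle$ is entire of order at most $1/2$.

Differentiating $\phi'+x\phi=0$ shows that $\phi^{(j)}=\phi^{(j)}(0)\,g_j$ for even $j$, and $\phi^{(j)}(0)\ne0$. So the entire function vanishes on $J$. The nonzero zeros of a nonzero entire function of order less than one have summable reciprocal moduli, so this function vanishes identically. Thus $\Psi$ annihilates every even-order derivative of $\phi$, and therefore $P\phi$ for every even polynomial $P$. These functions approximate every smooth even function on a compact interval, together with any finite number of derivatives. Hence $\Psi$ is odd.
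\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rich}]
Let $J=\{k-2:k\in K,\ k\text{ even}\}$. By Lemma~\ref{lem:gap}, this set satisfies the hypothesis of Lemma~\ref{lem:hermite}.

For admissible $\nu$ and a distribution function $F$ with a smooth positive density, define a locally finite signed measure $\nu\circ F$ on $\R$ by
\[
\langle\nu\circ F,g\rangle=\int_0^1\frac{g(F^{-1}(u))}{F'(F^{-1}(u))}\,d\nu(u).
\]
This is the usual composition of a generalized function with a diffeomorphism: if $\nu$ has density $a$, then $\nu\circ F$ has density $a\circ F$. By admissibility, $(\nu\circ F)'$ has compact support. For $F$ as in Lemma~\ref{lem:tangent}, integration by parts gives
\begin{equation}\label{eq:parts}
\Lambda_{j+2}^F(\nu)=-\bigl\langle(\nu\circ F)',F^{(j+1)}\bigr\rangle,\qquad j\ge0.
\end{equation}

\emph{(i)} Take $F=\Phi$. Suppose that $c$ is orthogonal to the span in Lemma~\ref{lem:tangent}, and let $\nu=\sum_ic_i\nu_i$. Then $\nu$ has mass zero. By \eqref{eq:parts} and Lemma~\ref{lem:hermite}, $(\nu\circ\Phi)'$ is odd. Hence $\nu\circ\Phi$ is even, and $\nu$ is balanced. Taking orthogonal complements proves (i).

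\emph{(ii)} The hypothesis implies that the $\nu_i$ are linearly independent. Let $V$ be their span. Let $r\ge3$ be the least odd integer with $\E X^r\ne0$, and put $\gamma=-\E X^r/r!$. Define
\[
F_\eps(x)=\E\Phi(x-\eps X),\qquad\bar F_\eps=\tfrac12(F_\eps+F_{-\eps}),\qquad R_\eps=\eps^{-r}(F_\eps-\bar F_\eps).
\]
Then $F_\eps$ is the distribution function of $G+\eps X$, and $\bar F_\eps$ has an even density. By Taylor's formula, $F_\eps\to\Phi$, $\bar F_\eps\to\Phi$, and $R_\eps\to\gamma\Phi^{(r)}$ as $\eps\downarrow0$. The convergence is uniform, and so is that of each derivative.

It suffices to show that, for some $\eps>0$, the span in Lemma~\ref{lem:tangent} with $F=F_\eps$ is $\R^n$. Suppose not. Then for each $\eps>0$ there is a nonzero $\nu^\eps\in V$ with $\Lambda_k^{F_\eps}(\nu^\eps)=0$ for all $k\in K\cup\{1\}$. Write
\[
\nu^\eps=\alpha^\eps+\eps^r\beta^\eps,
\]
where $\alpha^\eps$ is symmetric and $\beta^\eps$ changes sign under $u\mapsto1-u$. Both lie in the finite-dimensional space spanned by the $\nu_i$ and their reflections. Rescale so that $\|\alpha^\eps\|+\|\beta^\eps\|=1$, and pass to a sequence $\eps\downarrow0$ along which $\alpha^\eps\to\alpha$ and $\beta^\eps\to\beta$. Then $\nu^\eps\to\alpha$, so $\alpha$ belongs to $V$ and is balanced. Put $\rho=\alpha\circ\Phi$, which is even, and $\sigma=\beta\circ\Phi$, which is odd.

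Fix $j\in J$. By \eqref{eq:parts}, $\langle(\nu^\eps\circ F_\eps)',F_\eps^{(j+1)}\rangle=0$. By parity, $\langle(\alpha^\eps\circ\bar F_\eps)',\bar F_\eps^{(j+1)}\rangle=0$. Subtracting and dividing by $\eps^r$ gives
\begin{equation}\label{eq:second}
\Bigl\langle\Bigl(\beta^\eps\circ F_\eps+\frac{\alpha^\eps\circ F_\eps-\alpha^\eps\circ\bar F_\eps}{\eps^r}\Bigr)',F_\eps^{(j+1)}\Bigr\rangle+\bigl\langle(\alpha^\eps\circ\bar F_\eps)',R_\eps^{(j+1)}\bigr\rangle=0.
\end{equation}
Every convex combination of $F_\eps$ and $\bar F_\eps$ is a diffeomorphism from $\R$ to $(0,1)$. The chain rule for generalized functions therefore gives
\[
\frac{\alpha^\eps\circ F_\eps-\alpha^\eps\circ\bar F_\eps}{\eps^r}
=R_\eps\int_0^1(\alpha^\eps)'\circ(\bar F_\eps+s\eps^rR_\eps)\,ds
\longrightarrow\gamma\,\Phi^{(r)}\,(\alpha'\circ\Phi)=\gamma P\rho',
\]
where $P=\phi^{(r-1)}/\phi$ is an even polynomial. The generalized functions in \eqref{eq:second} converge and are supported in one compact interval, and the test functions converge with all derivatives. We may thus pass to the limit:
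\[
\bigl\langle(\sigma+\gamma P\rho')',\phi^{(j)}\bigr\rangle+\gamma\bigl\langle\rho',\phi^{(j+r)}\bigr\rangle=0.
\]
Since $r$ is odd, this says that $\langle U',\phi^{(j)}\rangle=0$ for all $j\in J$, where
\[
U=\sigma+\gamma P\rho'-\gamma\rho^{(r)}.
\]
The derivative $U'$ has compact support, so it is odd by Lemma~\ref{lem:hermite}. But $U$ is odd, so $U'$ is also even. Hence $U'=0$. Being an odd constant, $U$ is zero. It follows that
\[
\rho^{(r)}=(P\rho)'-P'\rho+\sigma/\gamma.
\]
Because $\rho$ and $\sigma$ are locally finite measures, one integration shows that $\rho^{(r-1)}$ is a locally finite measure. As $r-1\ge2$, $\rho$ is a continuous function. So $\alpha\in V$ is balanced and has a continuous density, and the hypothesis gives $\alpha=0$. Then $U=0$ gives $\sigma=0$, and hence $\beta=0$. This contradicts $\|\alpha\|+\|\beta\|=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pareto} and Corollary~\ref{cor:dict}}

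\begin{proof}[Proof of Theorem~\ref{thm:pareto}]
For (i) and (ii), apply Theorem~\ref{thm:rich} to the act $X\in\D$ in the hypothesis and to the measures $\mu$ and $\delta_\tau$, $\tau\in T$. Suppose that an attainable subspace contains a vector $(v_0,(v_\tau)_{\tau\in T})$ with $v_0<\min_\tau v_\tau$. Then there are $A,B\in\M(X)\subseteq\D$ with
\[
W_\mu(A)-W_\mu(B)<\min_{\tau\in T}\bigl(Q_\tau[A]-Q_\tau[B]\bigr).
\]
Adding a suitable constant to $A$ makes the left side negative and the right side positive, so weak Pareto fails.

\emph{(i)} Sufficiency is immediate. Suppose that $\mu(T)<1$. If $c_0\mu+\sum_\tau c_\tau\delta_\tau$ has a density, it equals $c_0$ times the restriction of $\mu$ to $(0,1)\setminus T$. If it also has mass zero, then $c_0=0$, and so every $c_\tau=0$. By Theorem~\ref{thm:rich}(ii) the whole space is attainable, and weak Pareto fails.

\emph{(ii)} Let $\mathcal B$ be the subspace of coefficient vectors that give balanced measures. Suppose that no $\mu-\lambda$ is symmetric. Then $\mathcal B$ is disjoint from the compact convex set of vectors $(1,-\lambda)$, where $\lambda$ ranges over probability measures on $T$. Strict separation gives $v\in\mathcal B^\perp$ with $v_0<v_\tau$ for every $\tau\in T$. By Theorem~\ref{thm:rich}(i), weak Pareto fails.

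Conversely, a symmetric act $A$ with a continuous quantile function satisfies $Q_u[A]+Q_{1-u}[A]=2\E A$ for all $u$. If $\mu-\lambda$ is symmetric, it is balanced, so $W_\mu(A)=W_\lambda(A)$. The functional $W_\lambda$ satisfies weak Pareto.

\emph{(iii)} The differences of normal quantile curves are exactly the functions $a+b\Phi^{-1}$ with $a,b\in\R$. So weak Pareto says that every affine function that is nonnegative on $\Phi^{-1}(T)$ is nonnegative at $\int\Phi^{-1}d\mu$. This holds exactly when that point lies in the convex hull of $\Phi^{-1}(T)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dict}]
Assume weak Pareto and take $\lambda$ from Theorem~\ref{thm:pareto}(ii). The positive and negative parts of $\mu-\lambda$ are both symmetric. If $\mu=\delta_{\tau_0}$ with $\tau_0\notin T$, these parts are $\delta_{\tau_0}$ and $\lambda$. Hence $\tau_0=1/2$ and $T$ contains a complementary pair. The skewed case follows from Theorem~\ref{thm:pareto}(i). If $\mu$ is concentrated on $(0,1/2)$, so is the positive part. Being symmetric, it vanishes, and $\mu=\lambda$. The converse in (ii) is immediate.
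\end{proof}

\subsection{Proof of Theorem~\ref{thm:vote}}

\begin{proof}
\emph{(i)} No nonzero combination of the $\delta_{\tau_i}$ has a density. A nonzero balanced combination must charge at least two orbits of $u\mapsto1-u$, and so requires at least three levels $\tau\in T$ with $1-\tau\in T$. Under either hypothesis, Theorem~\ref{thm:rich} shows that $\R^n$ is attainable. Take $v_i^a=|\{b:a\succ_ib\}|$ and $\eta=1/3$.

\emph{(ii)} Choose $m!$ levels in $\Theta$, all on the same side of $1/2$, and call them special. By (i), there is a menu on which they induce all $m!$ strict rankings. Consider an onto strategy-proof rule on this menu.

Start from reports at which an act $A$ is selected. Change them one at a time to special levels that rank $A$ first. By strategy-proofness, $A$ remains selected. So the rule is still onto when restricted to special reports. By the theorem of \citet{Gibbard1973} and \citet{Satterthwaite1975}, an onto strategy-proof rule on all strict rankings of at least three alternatives has a dictator. Let $i$ be the dictator of the restricted rule.

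Now let $i$ report a special level that ranks $A$ first, and let the others report special levels that rank $A$ last. The outcome is $A$. Change the others' reports one at a time to arbitrary levels in $\Theta$. The outcome remains $A$, since any change would benefit the member who ranks $A$ last. Thus $i$ can secure any act against any reports. By strategy-proofness, she always receives one of her best acts.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:factor}}

\begin{proof}
Pass to a subsequence along which $\beta_j$ converges and $e_j$ converges in distribution to the given law. Let $X$ be the difference of two independent variables with that law. It has all moments, and it is non-normal by Cram\'er's theorem. Put
\[
Y_j=R_{2j}-R_{2j+1}-a_{2j}+a_{2j+1}.
\]
The factor term in $Y_j$ tends to zero almost surely. For fixed $N$, the vector $(Y_{j+1},\dots,Y_{j+N})$ therefore converges in distribution to $N$ independent copies of $X$. Every element of $\M(X)$, and hence every smoothed portfolio, is thus a limit in distribution of acts in the market.

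If the conclusion fails, the proofs of Theorems~\ref{thm:rich} and~\ref{thm:pareto} and Corollary~\ref{cor:dict} give smoothed portfolios $A,B$ with $Q_{\tau_0}[A]<Q_{\tau_0}[B]$ and $Q_\tau[A]>Q_\tau[B]$ for all $\tau\in T$. Their quantile functions are continuous, so sufficiently close market acts satisfy the same inequalities.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}

\begin{proof}
Choose an integer $k>\max\{p,2\}$ with $k\equiv1\pmod4$, and let
\[
\chi_s(t)=\exp(-t^2/2-s|t|^k),\qquad0\le s\le1.
\]
Its inverse Fourier transform is
\[
f_s(x)=\phi(x)+\frac1\pi\int_0^\infty g_s(t)\cos(tx)\,dt,\qquad g_s(t)=e^{-t^2/2}\bigl(e^{-st^k}-1\bigr).
\]
The function $g_s$ and each of its derivatives are $O(s)$, both uniformly and in $L^1(0,\infty)$. Its first nonzero derivative at zero is $g_s^{(k)}(0)=-s\,k!$. Integrating by parts $k+2$ times gives
\[
f_s(x)=\phi(x)+\frac{s\,k!}{\pi|x|^{k+1}}+O\bigl(s|x|^{-k-2}\bigr),\qquad|x|\ge1,
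\]
uniformly in $s$. So $f_s>0$ outside a fixed interval. On that interval $f_s=\phi+O(s)$. For all small $s$, therefore, $f_s$ is a positive even probability density with a finite $p$th absolute moment.

Its quantile function $q(u,s)$ is continuously differentiable and satisfies $q(1-u,s)=-q(u,s)$. With $z=\Phi^{-1}(u)$, we have $q(u,0)=z$ and
\[
\partial_sq(u,0)=\frac1{\pi\phi(z)}\int_0^\infty t^{k-1}e^{-t^2/2}\sin(tz)\,dt\sim\frac{(k-1)!}{\pi z^k\phi(z)}\qquad(z\to\infty).
\]
These two functions of $u$ are linearly independent on $(1/2,1)$. Define
\[
\Gamma_{s,s'}(u)=\Bigl(q(u,s),\ \int_0^1\partial_sq\bigl(u,s'+\theta(s-s')\bigr)\,d\theta\Bigr)\in\R^2.
\]
Choose $\tau_1,\tau_2>1/2$ so that $\Gamma_{0,0}(\tau_1)$ and $\Gamma_{0,0}(\tau_2)$ are linearly independent, and take $\bt=(\tau_1,\tau_2,1-\tau_1,1-\tau_2)$. The four points $\Gamma_{0,0}(\tau_i)$ are the vertices of a parallelogram that has $\Gamma_{0,0}(1/2)=0$ in its interior. By continuity, there is $\delta>0$ such that $\Gamma_{s,s'}(\tau_0)$ is a convex combination of the four points $\Gamma_{s,s'}(\tau_i)$ whenever $s,s'\in[0,\delta]$ and $|\tau_0-1/2|<\delta$.

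Let $X$ have characteristic function $\chi_\delta$. Since $\sum_jw_j^k\le(\sum_jw_j^2)^{k/2}$, every portfolio has a quantile function $c+b\,q(\cdot,s)$ with $b\ge0$ and $s\in[0,\delta]$. The difference of two such functions is
\[
(c-c')+\bigl(b-b',\ b'(s-s')\bigr)\cdot\Gamma_{s,s'}(u).
\]
If it is nonnegative at the four levels $\tau_i$, it is nonnegative at $\tau_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:heavy}}

\begin{proof}
Let $\chi$ be the characteristic function of $X$. Constants are of finite type, so $X$ is nonconstant. Call a function of the form $\sum_{j=1}^dP_j(\log t)t^{\gamma_j}$ a \emph{log-power sum}.

\emph{Step 1: smoothing.} The series
\[
Z_0=\sum_{j\ge1}\frac{X_j-\E[X\mathbf1_{\{|X|\le j\}}]}{j}
\]
converges almost surely, because $\sum_j\mathbb P(|X|>j)$ and $\sum_jj^{-2}\E[X^2\mathbf1_{\{|X|\le j\}}]$ are finite. There is an interval $[t_1,2t_1]$, $t_1>0$, on which $|\chi|$ is bounded away from one. At least $|t|/(2t_1)-1$ of the numbers $|t|/j$ lie in it. Hence the characteristic function of $Z_0$ decays exponentially. So $Z_0$ has a bounded real-analytic density, which is positive almost everywhere.

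Let $Z$ be a positive multiple of the sum of two independent copies of $Z_0$, scaled so that its characteristic function $\chi_Z$ has no zero on $[0,1]$. Its density $f_Z$ is bounded, continuous, and positive everywhere. For $w\in(0,\infty)^n$, let $S_w=Z+\sum_{j=1}^nw_jX_j$, with new independent copies of $X$. This variable is a limit in distribution of portfolios. Its distribution function $F_w(x)$ is continuously differentiable in $(w,x)$, has a positive density, and satisfies
\[
\partial_{w_j}F_w(x)=-g_j(x),\qquad g_j(x)=\E\Bigl[X_jf_Z\Bigl(x-\sum_lw_lX_l\Bigr)\Bigr].
\]
The Fourier transform of $g_j$ is $-i\chi_Z(t)\chi'(w_jt)\prod_{l\ne j}\chi(w_lt)$. It decays exponentially, so $g_j$ is real analytic.

\emph{Step 2: for some $w$, the functions $g_1,\dots,g_n$ are linearly independent.} Suppose not. Let $t_0\in(0,\infty]$ be the first positive zero of $\chi$, and let $\psi$ be the continuous logarithm of $\chi$ on $[0,t_0)$. Dividing the Fourier transforms by $\chi_Z(t)\prod_l\chi(w_lt)$ shows that any $n$ of the functions
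\[
t\mapsto\psi'(at),\quad t\in(0,1],\qquad0<a<t_0,
\]
are linearly dependent. Their span is therefore finite-dimensional. It is invariant under the operators $h(t)\mapsto h(e^{-s}t)$, $s\ge0$. These form a continuous semigroup, and so are given by a matrix exponential. Evaluating at $t=1$ shows that $\psi'$ is a log-power sum on $(0,a]$ for each $a<t_0$. By analyticity of such sums, it is the same sum for every $a$. Integrating, $\psi$ is a log-power sum on $(0,t_0)$. If $t_0$ were finite, $\psi$ would be bounded near $t_0$, contrary to $\chi(t_0)=0$. Thus $t_0=\infty$ and $X$ is of finite type, a contradiction.

\emph{Step 3: attainability.} Fix $w$ as in Step 2. The function $\det(g_j(x_i))_{i,j}$ is real analytic on $\R^n$ and not identically zero, so its zero set is closed and null. Since $F_w$ is a $C^1$ diffeomorphism onto $(0,1)$, the matrix
\[
\frac{\partial Q_{\tau_i}[S_w]}{\partial w_j}=\frac{g_j(Q_{\tau_i}[S_w])}{F_w'(Q_{\tau_i}[S_w])}
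\]
is invertible for $\bt$ in an open set of full measure. For such $\bt$ and any $v\in\R^n$, there is $y\in\R^n$ with
\[
Q_{\tau_i}[\eps^{-1}S_{w+\eps y}]-Q_{\tau_i}[\eps^{-1}S_w]\longrightarrow v_i\qquad(\eps\downarrow0)
\]
for all $i$. These variables have continuous quantile functions and are limits in distribution of portfolios. Hence $\R^n$ is attainable. Statement (i) follows by using $n+1$ levels and $v=(-1,1,\dots,1)$. Statement (ii) follows as in Theorem~\ref{thm:vote}(i).

\emph{Step 4: the examples.} A nonzero finite sum $\sum_ja_je^{ib_jx}$ with real $b_j$ does not tend to zero as $x\to+\infty$ or as $x\to-\infty$. Applying this to the dominant terms gives the following fact. If a log-power sum is $o(t^a)$ as $t\downarrow0$, and is $O(t^{a+\eps})$ as $t\to\infty$ for every $\eps>0$, then it is zero. Indeed, the first condition forces all its exponents to have real part greater than $a$, and the second forces real part at most $a$.

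Suppose that $X$ is integrable, bounded below, and of finite type. After a translation, $X\ge0$. Both sides of \eqref{eq:type} extend analytically to the upper half-plane and have the same boundary values on $(0,\infty)$, so they agree there. Hence $\log\E e^{-sX}+s\E X$ is a log-power sum in $s>0$. It is $o(s)$ as $s\downarrow0$, and it lies between $0$ and $s\E X$. It therefore vanishes, and $X$ is constant.

Finally, for Student's $t$ with $d$ degrees of freedom, $\chi(t)$ is positive and is asymptotic to a constant multiple of $t^{(d-1)/2}e^{-\sqrt d\,t}$ as $t\to\infty$. So $\log\chi(t)+\sqrt d\,t$ is $o(1)$ at zero and $O(\log t)$ at infinity. If the law were of finite type, this function would vanish, which is false for $d>1$.
\end{proof}

\end{document}
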